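# Minimax Wavelet Density Estimation Under Approximate Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cao and Zeng (Results Math 76:196, 2021) showed that a product of bounded Besov densities on $\mathbb R^d$ can be estimated at the rate of its largest factor. This paper determines how far their independence hypothesis can be relaxed. We assume that the density and its block marginals are bounded and lie in Besov balls of smoothness $s$ and sufficiently large radius, and that the product rule holds up to an error $\varepsilon$ on all product sets. For $1<p<\infty$ and every $\varepsilon\in[0,1]$, we prove a minimax lower bound for the $L^p$ risk. A wavelet estimator that knows the blocks, but not $\varepsilon$ or the smoothness (below the regularity of the wavelet), attains it up to a logarithmic factor. For the $L^2$ risk over $B^s_{2,q}$, a non-adaptive estimator gives the exact order. In the dense zone, the full $d$-dimensional rate returns already at $\varepsilon=n^{-1/2+d_1/(4s+2d)}$, where $d_1$ is the size of the largest block.

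**Mathematics Subject Classification.** 42C40, 62G07, 62C20.

**Keywords.** Wavelets, Density estimation, Approximate independence, Minimax lower bound, Littlewood's inequality.

## 1. Introduction

Minimax rates for smooth densities are well understood when no structure is imposed. Donoho et al. [7] treated compactly supported densities in Besov balls. Juditsky and Lambert-Lacroix [13] and Reynaud-Bouret et al. [23] found slower rates on the whole line. Goldenshluger and Lepski [10] identified four zones for the $L^p$ risk on $\mathbb R^d$, and Lepski and Willer [16] reduced the logarithmic factors.

One way to avoid the dependence of these rates on $d$ is to assume that the coordinates split into independent blocks. This was done by Lepski [15] for the sup-norm and by Rebelles [21,22] for pointwise and $L^p$ risks, with blocks that may be unknown. For known blocks, Cao and Zeng [5] covered all four zones with a product of data-driven wavelet estimators.

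How exact must the independence be? The risk bounds of Maillard [18] and Pujol [20] allow a misspecified product model, with the misspecification measured in the loss itself. Independence, however, is defined by the product rule for events, so the most direct relaxation is to let that rule fail by at most $\varepsilon$. For two blocks, the size of the failure is Rosenblatt's mixing coefficient [24]. It refers here to the coordinates of one observation, and the observations remain i.i.d. We know of no earlier minimax result between the endpoints $\varepsilon=0$ and $\varepsilon=1$.

This paper finds the minimax rate jointly in $n$ and $\varepsilon$: up to logarithms in general, and up to constants for the $L^2$ risk over $B^s_{2,q}$. The gain from independence turns out to be fragile. There is also an intermediate range in which neither estimating the product of the marginals nor settling for the unstructured rate is optimal.

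The main observation is that the large wavelet coefficients of the dependent part of a density must gather in a product set of indices. This follows from the mixed-norm argument of Littlewood [17] and Bohnenblust and Hille [2]. Bradley [3] used Khintchine's inequality in a similar way to compare mixing coefficients, and Eskenazis and Ivanisvili [8] combined a Bohnenblust–Hille inequality with thresholding to learn Boolean functions. Our lower bound uses random signs as in the Kahane–Salem–Zygmund inequality [14].

### 1.1. Wavelets and Besov Spaces

Let $\psi^0$ and $\psi^1$ be a Daubechies scaling function and wavelet of class $C^{\bar s}$, supported in $[0,S]$, where $\bar s$ and $S$ are integers. For $e\in\{0,1\}^d$, let $\psi^e$ be the corresponding tensor product. For $j\ge0$ and $k\in\mathbb Z^d$, put

$$\psi^e_{jk}=\psi^e(2^j\cdot-k),\quad Q_{jk}=2^{-j}(k+[0,S]^d),\quad c^e_{jk}(u)=\int u\,\psi^e_{jk},\quad \mu_{jk}(u)=\int_{Q_{jk}}u .$$

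Each point lies in at most $(S+1)^d$ cubes of a given level. Write $P_ju=\sum_k2^{jd}c^0_{jk}(u)\psi^0_{jk}$, and set $\mathcal E_0=\{0,1\}^d$ and $\mathcal E_j=\mathcal E_0\setminus\{0\}$ for $j\geq1$. The same notation is used in lower dimensions.

Throughout, $0<s<\bar s$, $r,q\in[1,\infty]$ and $1<p<\infty$. The constants in $\lesssim$, $\gtrsim$ and $\sim$ may depend on these parameters, on $d$, on the wavelets, and on $M$ and $\lambda$ below. They never depend on $n$, $\varepsilon$ or the density. We use the following standard facts.

**Lemma 1.1** ([1,11,19]).

(i) *For $1\le v\le\infty$,*
$$\Big\|\sum_k2^{jd}c_k\psi^e_{jk}\Big\|_v\lesssim2^{jd(1-1/v)}\|c\|_{l_v},\qquad \|c^e_{j\cdot}(u)\|_{l_v}\lesssim2^{-jd(1-1/v)}\|u\|_v .$$

(ii) $\|u\|_r+\sup_{j\ge0}2^{js}\|u-P_ju\|_r\lesssim\|u\|_{B^s_{r,q}}\lesssim\|u\|_r^{1-s/\bar s}\|u\|_{W^{\bar s}_r}^{s/\bar s}$.

(iii) *The system $\{\psi^e_{jk}: j\ge0,\ e\in\mathcal E_j,\ k\in\mathbb Z^d\}$ is an unconditional basis of $L^p$. In particular, $|a^e_{jk}|\le|c^e_{jk}(u)|$ for all indices implies $\|\sum2^{jd}a^e_{jk}\psi^e_{jk}\|_p\lesssim\|u\|_p$.*

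### 1.2. Wavelet Estimator and Correction Rule

Split the coordinates into $K\ge2$ blocks of sizes $d_1\ge\dots\ge d_K$, and write $x=(x_1,\dots,x_K)$ with $x_i\in\mathbb R^{d_i}$. Let $X_1,\dots,X_n$ be i.i.d. with density $f$. Denote the block marginals by $f_i$ and their product by $f^\otimes(x)=\prod_if_i(x_i)$.

For $n\geq3$, put $\nu_n=n/\ln n$ and

$$\widehat c^{\,e}_{jk}=\frac1n\sum_{l=1}^n\psi^e_{jk}(X_l),\qquad \widehat\mu_{jk}=\frac{\#\{l:X_l\in Q_{jk}\}}n,\qquad \widehat\tau_{jk}=\lambda\Big(\sqrt{\widehat\mu_{jk}/\nu_n}+1/\nu_n\Big).$$

Here $\lambda$ is a sufficiently large constant depending only on $p$, $d$ and the wavelets. Random thresholds of this type appear in [13,23].

Given $u\in L^p$, define its correction $\mathcal C[u]$ as follows. For $2^{jd}\le\nu_n$ and $e\in\mathcal E_j$, replace $c^e_{jk}(u)$ by the nearest point of the interval $[\widehat c^{\,e}_{jk}-\widehat\tau_{jk},\ \widehat c^{\,e}_{jk}+\widehat\tau_{jk}]$. Keep the other coefficients. Only finitely many coefficients change.

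Let $\widetilde f_i$ be $\mathcal C[0]$, computed in dimension $d_i$ from the $i$th block of the data. Our estimator is

$$\widehat f_n=\mathcal C\big[\widetilde f_1\otimes\dots\otimes\widetilde f_K\big].\tag{1.1}$$

The idea of correcting a structured pilot estimator is familiar from Hjort and Glad [12].

### 1.3. Main Results

The departure from independence is measured by

$$\alpha(f)=\sup_{A_1,\dots,A_K}\Big|\int_{A_1\times\dots\times A_K}(f-f^\otimes)\Big|,$$

where the $A_i\subset\mathbb R^{d_i}$ are Borel sets. Let $\mathcal F(\varepsilon)$ consist of the densities $f$ with $\alpha(f)\le\varepsilon$ such that each of $f,f_1,\dots,f_K$ has $B^s_{r,q}$ norm and sup-norm at most $M$. The minimax risk is

$$\mathcal R_n(\varepsilon)=\inf_{\widehat f}\sup_{f\in\mathcal F(\varepsilon)}\big(E\|\widehat f-f\|_p^p\big)^{1/p}.$$

With $p_1=\frac{2s+d}{s+d/r}$ and $p_2=\frac{(2s+d)r}d$, the exponent of [5,10] is

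$$\beta(p,d)=\begin{cases}\frac{s(1-1/p)}{s+d-d/r},&p\le p_1,\\[2pt] \frac s{2s+d},&p_1<p<p_2,\\[2pt] \frac{sr}{dp},&p\ge p_2,\ s\le d/r,\\[2pt] \frac{s-d/r+d/p}{2(s-d/r)+d},&p\ge p_2,\ s>d/r.\end{cases}$$

The cost of dependence is described by three numbers: the height $a>0$ of a perturbation, the volume $V>0$ of its support, and its scale of oscillation $h\in(0,1]$. For $\nu\ge1$, put

$$t=\max\{a,\nu h^da^2\},\qquad T=\frac{\varepsilon^2}{a^2Vh^d},\qquad \Pi(T,h)=\prod_{i=1}^K\min\{1,Th^{d_i}\}.$$

Call $(a,V,h)$ *admissible* if

$$h^d\le V,\qquad aV^{1/r}\le h^s,\qquad t\le1,\qquad tV\le1,\tag{A1}$$
$$V\le T^Kh^d,\qquad tV\le\Pi(T,h).\tag{A2}$$

Define

$$\Lambda(\nu,\varepsilon)=\sup\{aV^{1/p}:(a,V,h)\text{ is admissible}\},\qquad\Lambda(\nu,0)=0 .$$

If $L_m=d_1+\dots+d_m$, then $\Pi(T,h)=\min_{0\le m\le K}T^mh^{L_m}$. Hence $\ln\Lambda$ is the value of a linear program in three variables. Rescaling $a$ shows that

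$$\Lambda(\nu',\varepsilon)\le\sqrt{\nu/\nu'}\,\Lambda(\nu,\varepsilon)\qquad(1\le\nu'\le\nu).\tag{1.2}$$

**Theorem 1.1.** *There is $M_0$ such that for $M\ge M_0$, all $n\ge1$ and all $\varepsilon\in[0,1]$,*
$$\mathcal R_n(\varepsilon)\gtrsim n^{-\beta(p,d_1)}+\Lambda(n,\varepsilon).$$
*Moreover, $\sup_{f\in\mathcal F(\varepsilon)}\|f-f^\otimes\|_p\gtrsim\Lambda(1,\varepsilon)$.*

**Theorem 1.2.** *For all $n\ge3$ and $\varepsilon\in[0,1]$, the estimator (1.1) satisfies*
$$\sup_{f\in\mathcal F(\varepsilon)}\big(E\|\widehat f_n-f\|_p^p\big)^{1/p}\lesssim\ell_n\Big[\nu_n^{-\beta(p,d_1)}+\Lambda(\nu_n,\varepsilon)\Big]$$
*with $\ell_n=(\ln n)^{1+1/p}$. One may take $\ell_n=1$ unless $p$ belongs to a finite set depending only on $s,r,d_1,\dots,d_K$.*

*Remark 1.1.* By (1.2), the two bounds agree up to a logarithmic factor, uniformly in $\varepsilon$. The estimator uses none of $s,r,q,M,\varepsilon$. Lemma 3.1 gives $\Lambda(\nu,1)=\nu^{-\beta(p,d)}$, so $\varepsilon=1$ and $\varepsilon=0$ yield the exponents of Theorems 1.1 and 1.2 of [5], respectively.

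The first corollary locates the point where the benefit of independence disappears.

**Corollary 1.1.** *Let $M\ge M_0$, $p_1<p<p_2$ and $\sigma^*=\frac12-\frac{d_1}{4s+2d}$. If $\varepsilon\ge n^{-\sigma^*}$, then $\mathcal R_n(\varepsilon)\gtrsim n^{-s/(2s+d)}$. For each fixed $\sigma>\sigma^*$, there is $c>0$ such that $\mathcal R_n(n^{-\sigma})=O(n^{-s/(2s+d)-c})$.*

**Corollary 1.2.** *For $1<p\le2$ and $n\ge6$, one estimator satisfies the bound of Theorem 1.2 simultaneously for all partitions of the coordinates into at least two blocks.*

For $p=r=2$, the logarithms can be removed. Put $D_m=(m+1)(2s+d)-L_m$ and

$$\rho_n(\varepsilon)=\min\Big\{n^{-\frac s{2s+d}},\ \min_{1\le m\le K}\Big(\frac{\varepsilon^{2m}}n\Big)^{\frac s{D_m}},\ \min_{1\le m\le K}\varepsilon^{\frac{2ms}{D_m-d}}\Big\}.$$

For blocks of equal size, only $m=K$ is needed in the inner minima.

**Theorem 1.3.** *Let $p=r=2$ and $M\ge M_0$. For all $n\ge3$ and $\varepsilon\in[0,1]$,*
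$$\mathcal R_n(\varepsilon)\sim n^{-\frac s{2s+d_1}}+\rho_n(\varepsilon).$$

The estimator behind this theorem uses $s$, $M$ and $\varepsilon$, and involves an exhaustive search. For other $(p,r)$, we do not determine the logarithmic factor in general.

*Remark 1.2.* Let $p=r=2$ and let every block be a single coordinate. By Theorem 1.3, the dimension-free rate $n^{-s/(2s+1)}$ survives if and only if $\varepsilon\lesssim n^{-\sigma_*}$, where
$$\sigma_*=\frac{2s+d-1+\min\{2s,d-1\}/d}{4s+2}.$$
For $s=2$ and $d=10$, this requires $\varepsilon\lesssim n^{-1.34}$, so even $\varepsilon=1/n$ is too large. The ten-dimensional rate is back at $\varepsilon=n^{-13/28}$.

*Remark 1.3.* Take $d=K=2$, $s=1$, $p=r=2$ and $\varepsilon=n^{-1/2}$. The triple $(1,\varepsilon,\varepsilon^{1/2})$ shows that $\Lambda(1,\varepsilon)\ge n^{-1/4}$. Thus $f^\otimes$, the target of the product estimator in [5], can miss $f$ by order $n^{-1/4}$. The unstructured rate is also $n^{-1/4}$. The minimax rate is $n^{-3/10}$.

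*Remark 1.4.* For equal blocks and under (A1), condition (A2) reduces to $ah^d(V/h^d)^{(K+1)/(2K)}\le\varepsilon$. The left side is the norm of $V/h^d$ coefficients of size $ah^d$ in $l_{2K/(K+1)}$. The cost of dependence is therefore governed by the Bohnenblust–Hille exponent.

## 2. Oracle Inequality

This section compares $\mathcal C[u]$ with an ideal correction. We begin with a deviation bound that is uniform over all cubes.

**Lemma 2.1.** *For $A>0$ and any density $f$, there is an event $\Omega$ with $P(\Omega^c)\le C_An^{-A}$ on which*
$$|\widehat c^{\,e}_{jk}-c^e_{jk}(f)|+|\widehat\mu_{jk}-\mu_{jk}(f)|\le C_A\Big(\sqrt{\mu_{jk}(f)/\nu_n}+1/\nu_n\Big)$$
*for all $j\ge0$ with $2^{jd}\le n$, all $e\in\{0,1\}^d$ and all $k$. The constant $C_A$ depends only on $A$, $d$ and the wavelets.*

*Proof.* Put $D=A+3$. There are $O(n^D\ln n)$ cubes at these levels with $\mu_{jk}(f)\ge n^{-D}$. For each of them, the summands of $\widehat c^{\,e}_{jk}$ and $\widehat\mu_{jk}$ are bounded and have variance $O(\mu_{jk}(f))$. Bernstein's inequality gives the stated bound with failure probability $O(n^{-A-D-1})$ per cube.

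The probability that one of the remaining cubes contains two observations is at most $\sum n^2\mu_{jk}(f)^2=O(n^{2-D}\ln n)$, the sum being over those cubes. If none does, their deviations are all $O(1/n)$. □

Fix $A=(d+1)p$. On $\Omega$, the lemma gives $\widehat\mu_{jk}+1/\nu_n\sim\mu_{jk}(f)+1/\nu_n$. Hence, for $\lambda$ large enough,

$$|\widehat c^{\,e}_{jk}-c^e_{jk}(f)|\le\widehat\tau_{jk}\lesssim\sqrt{\mu_{jk}(f)/\nu_n}+1/\nu_n .\tag{2.1}$$

For a nonnegative integrable function $f^0$ and $\nu\ge1$, define

$$y^e_{jk}=\min\Big\{|c^e_{jk}(f-f^0)|,\ \sqrt{\mu_{jk}(f+f^0)/\nu}\Big\},\qquad W_\nu(f,f^0)=\sum_{j\ge0}\sum_{e\in\mathcal E_j}2^{jd(1-1/p)}\|y^e_{j\cdot}\|_{l_p}.$$

**Theorem 2.1.** *Suppose that $\|f+f^0\|_\infty\lesssim1$. On $\Omega$, every $u\in L^p$ satisfies*
$$\|\mathcal C[u]-f\|_p\lesssim\|u-f^0\|_p+W_{\nu_n}(f,f^0).$$

*Proof.* Drop the indices, and write $\theta=c(f-f^0)$ and $\mu=\mu(f+f^0)$. Then $|\theta|\lesssim\mu\lesssim2^{-jd}$.

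If $2^{jd}\le\nu_n$, the interval in the correction rule contains $c(f)$ by (2.1). Therefore
$$|c(\mathcal C[u]-f)|\le\min\{|c(u-f)|,2\widehat\tau\}\le|c(u-f^0)|+\min\{|\theta|,2\widehat\tau\}.$$
The last term is $\lesssim y$, by (2.1) and $\min\{|\theta|,1/\nu_n\}\le\sqrt{|\theta|/\nu_n}\lesssim\sqrt{\mu/\nu_n}$.

If $2^{jd}>\nu_n$, the error is at most $|c(u-f^0)|+|\theta|$. Here $\mu\lesssim1/\nu_n$, so again $|\theta|\lesssim y$.

Each error coefficient is thus a sum of two terms, bounded by $|c(u-f^0)|$ and by a multiple of $y$. Apply Lemma 1.1(iii) to the first terms and Lemma 1.1(i) to the second. □

## 3. Two Propositions

The aim of this section is to bound $W_\nu(f,f^\otimes)$ by $\Lambda(\nu,\varepsilon)$. Two lemmas are needed. Note first that

$$\Pi(T,h)\ge\min\{1,Th^d\}\qquad(T\ge1,\ h\le1).\tag{3.1}$$

**Lemma 3.1.**

(i) *The maximum of $aV^{1/p}$ under (A1) alone is $\nu^{-\beta(p,d)}$. Moreover, $\beta(p,d)\le s/(2s+d)$, and $\beta(p,d)$ is nonincreasing in $d$.*

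(ii) *Conditions (A1) and $aV\le\varepsilon$ imply (A2). In particular, $\Lambda(\nu,1)=\nu^{-\beta(p,d)}$.*

*Proof.* (i) Decreasing $h$ to $(aV^{1/r})^{1/s}$ preserves (A1). For this $h$, with $\delta=\nu^{-s/(2s+d)}$, the conditions become
$$aV\le1,\quad aV^{1/p_1}\le\delta,\quad aV^{1/p_2}\le\delta,\quad a\le1,\quad aV^{1/r-s/d}\le1,\tag{3.2}$$
and they imply $h\le1$. In the four zones, take the following points.

| Zone | $V$ | $a$ | Equalities in (3.2) |
|---|---|---|---|
| $p\le p_1$ | $\nu^{s/(s+d-d/r)}$ | $1/V$ | first, second |
| $p_1<p<p_2$ | $1$ | $\delta$ | second, third |
| $p\ge p_2,\ s\le d/r$ | $\nu^{-sr/d}$ | $1$ | third, fourth |
| $p\ge p_2,\ s>d/r$ | $\nu^{-d/(2(s-d/r)+d)}$ | $V^{s/d-1/r}$ | third, fifth |

Each point satisfies (3.2) and has $aV^{1/p}=\nu^{-\beta(p,d)}$. It is optimal because $1/p$ lies between the exponents of $V$ in its two equalities. The second point is always feasible, so $\beta(p,d)\le s/(2s+d)$. Finally, if $(a,V,h)$ satisfies (A1) in a dimension $d'<d$, then $(a,V,h^{d'/d})$ satisfies it in dimension $d$.

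(ii) Here $T\ge V/h^d\ge1$. Hence $T^Kh^d\ge V$, and (3.1) gives $\Pi(T,h)\ge\min\{1,V\}\ge tV$. □

Write $k=(k_1,\dots,k_K)$ with $k_i\in\mathbb Z^{d_i}$. A *$T$-box* is a set $\mathcal A_1\times\dots\times\mathcal A_K$, where each $\mathcal A_i$ is an arbitrary subset of $\mathbb Z^{d_i}$ with at most $T$ elements.

**Lemma 3.2.** *Let $f\in\mathcal F(\varepsilon)$, $j\ge0$, $e\in\{0,1\}^d$ and $T>0$. Put $\theta_k=c^e_{jk}(f-f^\otimes)$.*

(i) *Some $T$-box $\mathcal A$ satisfies $\sum_{k\notin\mathcal A}\theta_k^2\lesssim\varepsilon^2/T$.*

(ii) *Every $T$-box $\mathcal A$ satisfies $\sum_{k\in\mathcal A}\mu_{jk}(f+f^\otimes)\lesssim\Pi(T,2^{-j})+\varepsilon$.*

*Proof.* (i) A function with $|u_i|\le1$ equals $\int_0^1(1_{\{u_i>v\}}-1_{\{u_i<-v\}})\,dv$. For such functions, therefore,
$$\Big|\int(f-f^\otimes)\prod_iu_i(x_i)\,dx\Big|\le2^K\varepsilon.$$
For any signs $z_i(k_i)$, the functions $\sum_{k_i}z_i(k_i)\psi^{e_i}_{jk_i}$ are bounded by a constant. Since $\theta\in l_1$, it follows that
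$$\Big|\sum_k\theta_k\prod_iz_i(k_i)\Big|\lesssim\varepsilon .$$

Fix $i$, maximize over $z_i$, and average over independent uniform choices of the other signs. Khintchine's inequality, applied in each of the other $K-1$ indices together with Minkowski's inequality, gives
$$\sum_{k_i}Z_i(k_i)\le C\varepsilon,\qquad\text{where } Z_i(k_i)^2=\sum_{k':\,k'_i=k_i}\theta_{k'}^2 .$$
Take $\mathcal A_i=\{k_i:Z_i(k_i)>C\varepsilon/T\}$. This set has at most $T$ elements, and $\sum_{k_i\notin\mathcal A_i}Z_i(k_i)^2\le C^2\varepsilon^2/T$. Summing over $i$ proves (i).

(ii) Let $A_i=\bigcup_{k_i\in\mathcal A_i}Q_{jk_i}$. Since $f_i\le M$, one has $\int_{A_i}f_i\lesssim\min\{1,T2^{-jd_i}\}$. By bounded overlap, the sum in (ii) is at most a multiple of
$$\int_{A_1\times\dots\times A_K}(f+f^\otimes)\le2\prod_i\int_{A_i}f_i+\varepsilon.\qquad\square$$

The first proposition says that every level set of the ideal errors yields an admissible triple.

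**Proposition 3.1.** *There is a constant $\Gamma\ge1$ with the following property. Let $f\in\mathcal F(\varepsilon)$, $\nu\ge1$, and let $y^e_{jk}$ correspond to the pair $(f,f^\otimes)$. For $j\geq 0$, $e\in\mathcal E_j$ and $a>0$, put*
$$h=2^{-j},\qquad V=V^e_j(a)=h^d\,\#\{k:y^e_{jk}>\Gamma ah^d\}.$$
*If $V>0$, then $(a,V,h)$ is admissible. For the pair $(f_i,0)$, the corresponding triple satisfies (A1) in dimension $d_i$.*

*Proof.* The operator $P_j$ is the tensor product of the block projections, which are uniformly bounded on $L^r$. A telescoping sum and Lemma 1.1(ii) show that $g=f-f^\otimes$ satisfies
$$\|g\|_r\lesssim1,\qquad\|g-P_jg\|_r\lesssim2^{-js}.\tag{3.3}$$
Write $\theta_k=c^e_{jk}(g)$ and $\mu_k=\mu_{jk}(f+f^\otimes)$. Since $c^e_{jk}(P_jg)=0$ for $e\ne0$,
$$\|\theta\|_{l_r}\lesssim h^{s+d-d/r},\qquad|\theta_k|\lesssim\mu_k\lesssim h^d,\qquad\sum_k\mu_k\lesssim1.\tag{3.4}$$

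Let $G=\{k:y^e_{jk}>\Gamma ah^d\}$ and $N=\#G=V/h^d\ge1$. In this proof the implied constants do not depend on $\Gamma$. For $k\in G$,
$$|\theta_k|>\Gamma ah^d,\qquad\mu_k\gtrsim\max\{\Gamma ah^d,\ \nu\Gamma^2a^2h^{2d}\}\ge\Gamma th^d.\tag{3.5}$$
Comparing (3.4) with (3.5) gives (A1) for large $\Gamma$. This part of the argument also applies to $(f_i,0)$.

As $G$ is nonempty, $\varepsilon>0$. Let $T=\varepsilon^2/(a^2Vh^d)$, and take the $(T/2)$-box $\mathcal A$ of Lemma 3.2(i). Then
$$\#(G\setminus\mathcal A)\lesssim\frac{\varepsilon^2}{T\,\Gamma^2a^2h^{2d}}=\frac N{\Gamma^2}.$$
For large $\Gamma$, the box contains at least half of $G$. Thus $N/2\le(T/2)^K$, which gives $V\le T^Kh^d$.

Summing the second bound in (3.5) over $G\cap\mathcal A$ and using Lemma 3.2(ii) gives $\Gamma tV\lesssim\Pi(T,h)+\varepsilon$. For large $\Gamma$, either $tV\le\Pi(T,h)$ or $aV\le tV\le\varepsilon$. In the second case, (A2) follows from Lemma 3.1(ii). □

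**Proposition 3.2.** *Let $f\in\mathcal F(\varepsilon)$ and $\nu\ge1$.*

(i) *If $0<R\le1$ and $R\ge\Lambda(\nu,\varepsilon)$, then $W_\nu(f,f^\otimes)\lesssim R\,(1+\ln(1/R))^{1+1/p}$.*

(ii) *For $p$ outside a finite set depending only on $s,r,d_1,\dots,d_K$, one has $W_\nu(f,f^\otimes)\lesssim\Lambda(\nu,\varepsilon)$.*

*Both statements hold for $W_\nu(f_i,0)$ with $\nu^{-\beta(p,d_i)}$ in place of $\Lambda(\nu,\varepsilon)$.*

*Proof.* We treat $(f,f^\otimes)$. The proof for $(f_i,0)$ is the same with (A2) omitted. We may assume $\varepsilon>0$, since otherwise $W_\nu(f,f^\otimes)=0$. The summands $Y^e_j=2^{jd(1-1/p)}\|y^e_{j\cdot}\|_{l_p}$ of $W_\nu$ satisfy
$$(Y^e_j)^p=p\,\Gamma^p\int_0^\infty a^pV^e_j(a)\,\frac{da}a.\tag{3.6}$$

(i) An admissible triple has $a\le1$, $aV\le1$ and $aV^{1/r}\le h^s$. Writing $1/p$ as a convex combination of $0$, $1$ and $1/r$ with positive weights, we bound $aV^{1/p}$ by a positive power of $h$. Also $aV^{1/p}\le a^{1-1/p}$. So there is $\gamma>0$ with
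$$aV^{1/p}\le(ah)^\gamma.\tag{3.7}$$
By Proposition 3.1, (3.6) is at most a multiple of $\int_0^1\min\{R,(a2^{-j})^\gamma\}^p\,da/a$.

There are $O(1+\ln(1/R))$ levels with $2^{-j\gamma}\ge R$, and each has $Y^e_j\lesssim R(1+\ln(1/R))^{1/p}$. At the other levels $Y^e_j\lesssim2^{-j\gamma}$, and these bounds sum to $O(R)$.

(ii) Apart from $h\le1$ and $aV^{1/r}\le h^s$, admissibility consists of finitely many inequalities
$$a^xV^yh^z\le b,\qquad x,z\ge0,\quad x+z>0.\tag{3.8}$$
Only the right sides depend on $\nu$ and $\varepsilon$. Because $md>L_m$ for $m\ge1$, the exponent $z$ vanishes only in $a\le1$ and $aV\le1$.

Substituting the smallest allowed scale $h=(aV^{1/r})^{1/s}$ turns each inequality into $aV^\kappa\le b'$. The finitely many exponents $\kappa$ include $0$ and $1$. Exclude the values of $p$ for which $1/p$ is one of them.

For given $V$, the largest possible $\ln(aV^{1/p})$ is then a concave piecewise linear function of $\ln V$. It tends to $-\infty$ at both ends, and its slopes $1/p-\kappa$ are bounded away from zero. So it has a unique maximum, at a corner. Let $(a_*,V_*)$ be the corresponding pair and $h_*=(a_*V_*^{1/r})^{1/s}$.

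For an admissible triple, put $\Delta=\ln(\Lambda/(aV^{1/p}))\ge0$. The bound on the slopes gives $|\ln(V/V_*)|\lesssim\Delta$, and hence $|\ln(a/a_*)|\lesssim\Delta$. The condition $h^s\ge aV^{1/r}$ now gives $\ln(h_*/h)\lesssim\Delta$.

At $(a_*,V_*,h_*)$, two of the inequalities (3.8), with different $\kappa$, are equalities. If one of them has $z>0$, it yields $\ln(h/h_*)\lesssim\Delta$. Otherwise $a_*=V_*=h_*=1$, and $h\le h_*$. In both cases there is $c>0$, independent of $\nu$ and $\varepsilon$, with
$$aV^{1/p}\le\Lambda\exp\big(-c|\ln(a/a_*)|-c|\ln(h/h_*)|\big).$$
Insert this into (3.6) and sum over $j$. □

## 4. Proofs

### 4.1. Proof of Theorem 1.1

Let $\varepsilon>0$, and let $(a,V,h)$ be admissible with $\nu=n$.

*Step 1: the shape of the perturbation.* We claim that there are numbers $N_i\in[1,T]$ with
$$\prod_iN_i=V/h^d,\qquad t\prod_i\max\{1,N_ih^{d_i}\}\le1.\tag{4.1}$$
Note that $1\le V/h^d\le T^K$, and put $N_i^0=\min\{T,h^{-d_i}\}\ge1$.

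If $V/h^d\le\prod_iN_i^0$, choose $N_i\in[1,N_i^0]$ with the required product. The inequality in (4.1) is then $t\le1$.

Otherwise choose $N_i\in[N_i^0,T]$ with the required product. Then $\max\{1,N_ih^{d_i}\}=N_i/N_i^0$, and the inequality becomes $tV\le\Pi(T,h)$. This proves the claim.

Round each $N_i$ down to an integer. The inequality in (4.1) persists, and $N=\prod_iN_i$ satisfies $2^{-K}V\le Nh^d\le V$.

*Step 2: the densities.* Fix a density $\phi_i\in C_c^\infty(\mathbb R^{d_i})$ that is positive on $[0,2]^{d_i}$. Fix also a nonzero $w_i\in C_c^\infty((0,1)^{d_i})$ with $\int w_i=0$ and $|w_i|\le1$, and let $w=w_1\otimes\dots\otimes w_K$.

Put $R_i=\max\{1,N_i^{1/d_i}h\}$. Choose a set $\mathcal K_i$ of $N_i$ lattice points whose cells $h(k_i+(0,1)^{d_i})$ lie in $[0,2R_i]^{d_i}$. For $\mathcal K=\prod_i\mathcal K_i$, signs $\omega\in\{-1,1\}^{\mathcal K}$ and a small constant $\eta>0$, define
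$$f_0(x)=\prod_iR_i^{-d_i}\phi_i(x_i/R_i),\qquad f_\omega=f_0+\eta a\sum_{k\in\mathcal K}\omega_k\,w(\cdot/h-k).$$

By (4.1), $f_0\gtrsim t\ge a$ on the cells. For small $\eta$, each $f_\omega$ is therefore a density, and $f_\omega\gtrsim t$ on the cells. Integrating out any one block removes the perturbation, so $f_\omega^\otimes=f_0$.

As $R_i\ge1$, the function $f_0$ and its factors have bounded $W_r^{\bar s}$ norms and sup-norms. The perturbation is bounded by $\eta$, and its derivatives of order $l\le\bar s$ have $L^r$ norm $O(\eta aV^{1/r}h^{-l})$. By Lemma 1.1(ii), its Besov norm is $O(\eta aV^{1/r}h^{-s})=O(\eta)$. All the norm constraints thus hold for $M\geq M_0$.

*Step 3: most signs give nearly independent blocks.* Since $|\int_{A_i}w_i(x_i/h-k_i)\,dx_i|\le h^{d_i}$, multilinearity gives
$$\alpha(f_\omega)\le\eta ah^d\max_{z_i\in\{-1,1\}^{\mathcal K_i}}\Big|\sum_{k\in\mathcal K}\omega_k\prod_iz_i(k_i)\Big|.$$
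Let $\omega$ be uniformly distributed. By Hoeffding's inequality and a union bound, the maximum exceeds $\sqrt{6KNT}$ with probability at most $2\cdot2^{KT}\exp(-3KT)\le1/8$. Moreover, $ah^d\sqrt{NT}\le\varepsilon$. If $\eta\le(6K)^{-1/2}$, then $f_\omega\in\mathcal F(\varepsilon)$ for at least $7/8$ of all $\omega$.

*Step 4: Assouad's argument.* If $\omega$ and $\omega'$ differ in one place, then
$$\int\frac{(f_\omega-f_{\omega'})^2}{f_{\omega'}}\lesssim\frac{\eta^2a^2h^d}t\le\frac{\eta^2}n .$$
For small $\eta$, the laws of the two samples are within $1/2$ in total variation. Consequently, any estimator $\widehat\omega$ has expected Hamming error $H(\widehat\omega,\omega)$ at least $N/4$ on average over $\omega$. The signs discarded in Step 3 contribute at most $N/8$ to this average. So some $f_\omega\in\mathcal F(\varepsilon)$ has $EH(\widehat\omega,\omega)\ge N/8$.

Given an estimator $\widehat f$, let $\widehat\omega$ minimize $\|\widehat f-f_{\widehat\omega}\|_p$. Then
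$$\|\widehat f-f_\omega\|_p^p\ge2^{-p}\|f_{\widehat\omega}-f_\omega\|_p^p=(\eta a)^ph^d\|w\|_p^p\,H(\widehat\omega,\omega).$$
Hence $\mathcal R_n(\varepsilon)\gtrsim aV^{1/p}$, and so $\mathcal R_n(\varepsilon)\gtrsim\Lambda(n,\varepsilon)$. Also $\|f_\omega-f_\omega^\otimes\|_p\sim aV^{1/p}$, which for $n=1$ proves the second assertion.

*Step 5: the marginal term.* Let $(a,V,h)$ be the maximizer of Lemma 3.1(i) in dimension $d_1$, with $\nu=n$. Perform Step 2 on the first block alone, with $N_1=\lfloor V/h^{d_1}\rfloor$. The required inequality $t\max\{1,V\}\le1$ is part of (A1).

Multiply the resulting densities by $\phi_2\otimes\dots\otimes\phi_K$. These products all belong to $\mathcal F(0)$ for $M\geq M_0$. Step 4 now gives $\mathcal R_n(\varepsilon)\ge\mathcal R_n(0)\gtrsim n^{-\beta(p,d_1)}$ for every $\varepsilon\ge0$. □

### 4.2. Proof of Theorem 1.2

Consider the intersection of the events of Lemma 2.1 for the full sample and for the $K$ block samples. Its complement has probability $O(n^{-(d+1)p})$.

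On this intersection, apply Theorem 2.1 to each block with $u=f^0=0$. Proposition 3.2 and Lemma 3.1(i) give
$$\|\widetilde f_i-f_i\|_p\lesssim\ell_n\nu_n^{-\beta(p,d_1)}\lesssim1.$$
Since $\|f_i\|_p\lesssim1$, a telescoping sum gives the same bound for $\|\widetilde f_1\otimes\dots\otimes\widetilde f_K-f^\otimes\|_p$.

Now apply Theorem 2.1 to this pilot, with $f^0=f^\otimes$. This is allowed because the theorem holds for all $u$ at once. Proposition 3.2, with $R=\max\{\Lambda(\nu_n,\varepsilon),1/n\}$ in part (i), gives the asserted bound on the intersection.

On every sample, $|c(\mathcal C[u])|\le|c(u)|+|\widehat c\,|$ at the corrected levels, and $\|\widehat c^{\,e}_{j\cdot}\|_{l_1}\lesssim1$. Lemma 1.1 yields $\|\mathcal C[u]\|_p\lesssim\|u\|_p+n$, so $\|\widehat f_n\|_p\lesssim n^K$. The complement therefore contributes $O(n^{K-d-1})=O(1/n)$ to the risk, which is negligible. □

### 4.3. Proofs of the Corollaries

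*Proof of Corollary 1.1.* For $p_1<p<p_2$ and $\nu=n$, the second and third inequalities in (3.2) show that the only maximizer under (A1) is
$$h=n^{-1/(2s+d)},\qquad a=h^s,\qquad V=1.$$
It has $t=1$ and $T=n\varepsilon^2$. It satisfies (A2) exactly when $Th^{d_1}\ge1$, that is, when $\varepsilon\ge n^{-\sigma^*}$. Theorem 1.1 gives the first assertion.

For $\varepsilon=n^{-\sigma}$, taking logarithms to base $n$ gives a linear program that does not involve $n$. So $\Lambda(n,n^{-\sigma})$ is a fixed power of $n$. The supremum is attained, because by (3.7) the admissible triples with $aV^{1/p}$ bounded below form a compact set. If $\sigma>\sigma^*$, the maximizer above is excluded, so this power is strictly smaller than $n^{-s/(2s+d)}$.

It remains to check that $\beta(p,d_1)>s/(2s+d)$. The map $h\mapsto h^{d_1/d}$ in the proof of Lemma 3.1 produces triples with $h=1$ or $aV^{1/r}<h^s$. Neither can be the maximizer above, so the inequality is strict. Theorem 1.2 and (1.2) finish the proof. □

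*Proof of Corollary 1.2.* We use minimum distance selection as in [6,9]. From the first half of the sample, compute the estimator (1.1) for each partition $\mathcal P$, and call it $\widehat f_{\mathcal P}$. For each ordered pair of partitions, choose $w$ with $\|w\|_{p'}\le1$ and $\int w(\widehat f_{\mathcal P}-\widehat f_{\mathcal Q})=\|\widehat f_{\mathcal P}-\widehat f_{\mathcal Q}\|_p$, where $p'=p/(p-1)$.

Let $\bar w$ be the mean of $w$ over the second half. Select the candidate $\widehat f$ that minimizes $\max_w|\int w\widehat f-\bar w|$. For every $\mathcal P$, the triangle inequality gives
$$\|\widehat f-f\|_p\le3\|\widehat f_{\mathcal P}-f\|_p+2\max_w\Big|\bar w-\int wf\Big|.$$
Since $p'\ge2$, one has $\int w^2f\le(\int|w|^{p'}f)^{2/p'}\le M^{2/p'}$. The number of functions $w$ depends only on $d$, so the last maximum has second moment $O(1/n)$. Theorem 1.2 and (1.2) complete the proof. □

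### 4.4. Proof of Theorem 1.3

Here $\beta(2,d_1)=s/(2s+d_1)$. The function $\rho_n$ is continuous and nondecreasing, with $\rho_n(0)=0$ and $\rho_n(1)=n^{-s/(2s+d)}$. In view of Theorem 1.1 and the monotonicity of $\mathcal R_n$, it suffices to prove $\mathcal R_n(\varepsilon)\sim\rho$ when
$$\rho:=\rho_n(\varepsilon)\ge n^{-s/(2s+d_1)}.$$

Put $h=\rho^{1/s}$, $T=\varepsilon^2h^{-2s-d}$ and $\Pi=\Pi(T,h)$. The definition of $\rho_n$ says that $h^{2s}\max\{1,nh^d\}\le T^mh^{L_m}$ for $0\le m\le K$, with equality for some $m$. Thus
$$\rho^2\max\{1,nh^d\}=\Pi.\tag{4.2}$$

*Lower bound.* Take $V=\Pi$ and $a=\rho/\sqrt V$. Then $t=1$, $aV^{1/2}=h^s$ and $h^d\le n\rho^2h^d\le V\le\min\{1,T^Kh^d\}$. The triple is admissible, and Theorem 1.1 gives $\mathcal R_n(\varepsilon)\gtrsim\rho$.

*Upper bound.* In dimension $d$, the linear estimator $\sum_k2^{jd}\widehat c^{\,0}_{jk}\psi^0_{jk}$ has squared risk $O(2^{jd}/n+2^{-2js})$. If $\Pi=1$, then $\rho=n^{-s/(2s+d)}$ and this estimator suffices.

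Assume $\Pi<1$, so that $T<h^{-d_1}$. By (4.2) and (3.1),
$$T^K\ge\Pi/h^d\ge n\rho^2\ge n^{d_1/(2s+d_1)},\qquad\varepsilon^2=Th^d\rho^2\le\Pi^2.\tag{4.3}$$

Estimate each $f_i$ linearly at its optimal level, and project the result onto the $L^2$ ball of radius $\sqrt M$, which contains $f_i$. The product $\widetilde f$ of these estimators has compact support, and a telescoping sum gives
$$E\|\widetilde f-f^\otimes\|_2^2\lesssim n^{-2s/(2s+d_1)}\le\rho^2.\tag{4.4}$$

Choose $j$ with $h\le2^{-j}<2h$. Put $g=f-f^\otimes$ and $\theta_k=c^0_{jk}(g)$. By (3.3) and Lemma 3.2(i), some $T$-box $\mathcal A$ satisfies
$$\|g-P_jg\|_2^2+2^{jd}\sum_{k\notin\mathcal A}\theta_k^2\lesssim\rho^2.\tag{4.5}$$
By Lemma 3.2(ii) and (4.3), every $T$-box $\mathcal B$ satisfies
$$\sum_{k\in\mathcal B}\mu_{jk}(f+f^\otimes)\lesssim\Pi.\tag{4.6}$$

*Case 1: $nh^d\le1$.* Then $\Pi=\rho^2$. Since $2^{jd}\theta_k^2\lesssim\mu_{jk}(f+f^\otimes)$, the bounds (4.5) and (4.6) give $\|g\|_2\lesssim\rho$. By (4.4), $\widetilde f$ has the required risk.

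*Case 2: $nh^d>1$.* Then $\Pi=nh^d\rho^2$. We scan over boxes, as is done for submatrices in [4]. The array $z_k=\widehat c^{\,0}_{jk}-c^0_{jk}(\widetilde f)$ has finite support. Let $\widehat{\mathcal A}$ be a $T$-box maximizing $\sum_{k\in\widehat{\mathcal A}}z_k^2$, and set
$$\widehat f=\widetilde f+\sum_{k\in\widehat{\mathcal A}}2^{jd}z_k\psi^0_{jk}.$$

Write $z=\vartheta+\xi$, where $\vartheta_k=c^0_{jk}(f-\widetilde f)$ and $\xi_k=\widehat c^{\,0}_{jk}-c^0_{jk}(f)$. Let $\Xi$ be the supremum of $\|\xi1_{\mathcal B}\|_{l_2}$ over all $T$-boxes. The choice of $\widehat{\mathcal A}$ implies $\|z1_{\mathcal A\setminus\widehat{\mathcal A}}\|_{l_2}\le\|z1_{\widehat{\mathcal A}\setminus\mathcal A}\|_{l_2}$, and hence
$$\|\vartheta1_{\widehat{\mathcal A}^c}\|_{l_2}\le2\|\vartheta1_{\mathcal A^c}\|_{l_2}+2\Xi .$$
Orthogonality and (4.5) now give
$$\|\widehat f-f\|_2^2\lesssim\rho^2+\|\widetilde f-f^\otimes\|_2^2+h^{-d}\Xi^2.$$
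It remains to prove $E\Xi^2\lesssim\Pi/n$.

Apply Lemma 2.1 with $A=2$. Since $h^d>1/n$, with probability $1-O(n^{-2})$ we have
$$\xi_k^2\le B:=Ch^d(\ln n)^2/n\quad\text{for all }k.$$

Call $k_i\in\mathbb Z^{d_i}$ *heavy* if $\mu_{jk_i}(f_i)\ge n^{-4}$, and *light* otherwise. With probability $1-O(n^{-2})$, no light slab $\{x:x_i\in Q_{jk_i}\}$ contains two observations. The sum of $|\xi_k|$ over all $k$ with a given light $k_i$ is then $O(1/n)$. In any $T$-box, the indices with a light component therefore contribute $O(T/n^2)=O(BT)$ to $\sum\xi_k^2$.

There are $O(n^4)$ heavy indices, so at most $\exp(CT\ln n)$ $T$-boxes consist of heavy indices only. To handle these, temporarily replace the sample by a Poisson process of intensity $nf$, keeping the factor $1/n$ in $\widehat c^{\,0}_{jk}$. Then $E\xi_k^2\lesssim\mu_{jk}(f)/n$, and the $\xi_k$ are independent within each residue class of $k$ modulo $S+1$.

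For independent variables $U_k\in[0,B]$, the bound $E\exp(U_k/B)\le\exp(2EU_k/B)$ gives
$$P\Big(\sum U_k>2\sum EU_k+Bx\Big)\le\exp(-x).$$
Apply this to $U_k=\min\{\xi_k^2,B\}$ in each residue class of each heavy box, with $x$ a large multiple of $T\ln n$. By (4.6), with probability $1-O(n^{-3})$ all heavy boxes satisfy $\sum U_k\lesssim\Pi/n+BT\ln n$.

The Poisson process has exactly $n$ points with probability at least $1/(3\sqrt n)$, and conditionally on this it is the original sample. So for the original sample, with probability $1-O(n^{-2})$,
$$\Xi^2\lesssim\frac{\Pi+h^dT(\ln n)^3}n .$$

Because $K\ge2$ and $1\le T<h^{-d_1}$,
$$\Pi/h^d=\prod_i\min\{T,h^{-d_i}\}\ge T\min\{T,h^{-1}\}.$$
Both $T$ and $h^{-1}$ are at least a fixed positive power of $n$, by (4.3) and $\rho\le n^{-s/(2s+d)}$. Hence $h^dT(\ln n)^3\lesssim\Pi$.

On the exceptional event, $\Xi\le\|\xi\|_{l_1}\lesssim1$. Its contribution is $O(n^{-2})$, and $n^{-2}\le h^d\rho^2=\Pi/n$. Therefore $E\Xi^2\lesssim\Pi/n$, which completes the proof. □
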